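\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{mtheorem}{Theorem}
\newtheorem{openproblem}{Open Problem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\idim}{idim}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\Fid}{\mathsf F}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{Single-copy information characterizes\\
exponential hardness in shadow tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to prove that a quantum learning task needs many samples is
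to exhibit many well-separated states such that one copy carries little
information about which of them was prepared. Classically, conditioning on
past samples shows that this method loses little. Quantumly, information can
be locked against measurement, and there is no posterior given unmeasured
copies.

We prove a converse for quantum data. For an arbitrary class of observables,
we define an information dimension $d$ as the largest ratio between the
entropy of a separated ensemble and the max-information in one copy. On some
set of $M$ candidate states, fewer than $(1-\eta)d$ copies leave every
shadow tomography procedure with success probability below $M^{-\eta}$. On
every finite set of $M$ candidates, $d^{1+o(1)}$ copies achieve success
probability $M^{-\eta}$, up to a constant change in accuracy. This number of
copies depends neither on $M$ nor on the Hilbert space dimension. At constant
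success probability, we show that the Holevo--Fano bound determines the
sample complexity of identifying a state from any ensemble, up to a
polynomial and a factor $\widetilde O(\sqrt{\log M})$. A factor $\log\log M$
is necessary there. The proofs replace conditioning by a dichotomy: further
copies either add information at a definite rate, or allow the information
already present to be measured with small exponential cost.
\end{abstract}

\section{Introduction}

Information-theoretic arguments underlie sample complexity lower bounds for
state tomography \cite{HHJ}, shadow tomography \cite{Aar} and quantum PAC
learning \cite{AdW}. They share one pattern. One finds $M$ states that a
successful learner must tell apart, shows that a copy reveals at most $\chi$
about the state, and concludes that about $\log M/\chi$ copies are needed.
The argument never examines more than one copy, although the learner may
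measure all copies jointly.

Caro, Gur, Rouz\'e, Stilck Fran\c{c}a and Subramanian \cite{CGR} developed an
information-theoretic account of learning from quantum data. They asked for
an information-theoretic characterization of the performance of learners for
shadow tomography \cite[Open Problem~1]{CGR}. They also raised the question of
when information-theoretic bounds are tight, suggested state discrimination
as a route to it, and named the absence of quantum conditioning as an
obstacle. We study these questions in the following form: can a quantum
learning problem be hard for a reason that the information in a single copy
does not reveal?

\subsection{Main results}

\subsubsection{An information dimension}

Let $\cF$ be any set of effects $0\le E\le\one$, and write
$\|\rho-\sigma\|_\cF=\sup_{E\in\cF}|\tr[E(\rho-\sigma)]|$. Shadow tomography
asks for an estimate of an unknown state within $\eps$ in this distance. For a
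finite set $S$ of states, the max-information between the choice of a state
and one copy of it is
\[
 I_{\max}(S)=\log\min\{\tr\Sigma:\ \rho\le\Sigma\text{ for all }\rho\in S\}.
\]
Call $S$ \emph{$\eps$-separated} if its pairwise distances exceed $\eps$. The
\emph{information dimension} of $\cF$ at scale $\eps$ is
\begin{equation}\label{eq:idim}
 \idim_\eps(\cF)=\sup\Big\{\frac{\log|S|}{I_{\max}(S)}:\
 S\text{ is $\eps$-separated},\ 2\le|S|<\infty\Big\}.
\end{equation}
It is zero if there is no such $S$, and at least one otherwise.

We compare it with an operational threshold. Let $N_{\eps,\eta}(\cF)$ be the
least $n$ with the following property: for every finite set $S$ of candidate
states, some measurement on $n$ copies gives an $\eps$-accurate estimate with
probability at least $|S|^{-\eta}$, whichever candidate is supplied. The set
$S$ need not be separated. Guessing achieves $|S|^{-1}$. Thus
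$N_{\eps,\eta}$ is the number of copies up to which an \emph{exponentially
strong} lower bound holds, with exponent proportional to $\log|S|$.

\subsubsection{Converses to the information-theoretic method}

\begin{mtheorem}[Informally stated; see Theorem~\ref{thm:main}]\label{inf:1}
For fixed $\eps,\eta\in(0,1)$ and every class $\cF$,
\[
 (1-\eta)\idim_{2\eps}(\cF)\ \le\ N_{\eps,\eta}(\cF)\ \le\
 O\big(\idim_{\eps/2}(\cF)^{1+o(1)}\big).
\]
\end{mtheorem}

The first inequality is the usual lower bound. The second is our main result.
It says that any exponentially strong lower bound against collective
measurements, however it was proved, is nearly matched by a calculation on a
single copy.

Our second result concerns constant success probability. Let $\chi(R)$ be the
Holevo information of the uniform ensemble on $R$, and let $n^*(S)$ be the
number of copies needed to identify every state of $S$ with probability $2/3$.
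The best bound that the Holevo--Fano method obtains from subsets of $S$ is, up
to a constant,
\begin{equation}\label{eq:kappa}
 \kappa(S)=\max_{R\subseteq S,\ |R|\ge2}\frac{\log|R|}{\chi(R)} .
\end{equation}

\begin{mtheorem}[Informally stated; see Theorem~\ref{thm:constant}]\label{inf:2}
Every set $S$ of $M$ states, pure or mixed, satisfies
\[
 \Omega(\kappa(S))\ \le\ n^*(S)\ \le\
 \widetilde O\big(\kappa(S)^3\sqrt{\log M}\big).
\]
\end{mtheorem}

The general bound of Harrow and Winter \cite{HW} gives
$\widetilde O(\kappa\log M)$. It leaves room for ensembles that need order
$\log M$ copies although the Holevo--Fano method certifies only a constant.
Theorem~\ref{inf:2} rules these out.

We do not characterize the usual constant-success sample complexity of shadow
tomography. The information dimension cannot do so:
Proposition~\ref{prop:gap} gives classes whose dimension is bounded at every
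scale and whose sample complexity is unbounded. The same example shows that
$\sqrt{\log M}$ in Theorem~\ref{inf:2} cannot be improved beyond
$\log\log M$. We leave that gap open. All our measurements are allowed to
depend on the candidate set, and we make no claim of computational efficiency.

\subsubsection{Applications}

For a finite class and fixed $\eps,\eta$, Theorem~\ref{inf:1} gives
$N_{\eps,\eta}(\cF)\le O((\log|\cF|)^{1+o(1)})$. At constant success
probability, the dimension-free bounds of \cite{JHL,GPS} are of order
$\log^2|\cF|$, whereas the lower bound of \cite{Aar} is of order $\log|\cF|$.
Our result shows that no exponentially strong lower bound, in the above
sense, can raise the exponent of the logarithm.

For a Boolean class, the information dimension is proportional to the VC
dimension. For rank-one projectors it grows with the Hilbert space dimension,
although their fat-shattering dimension stays bounded. See
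Section~\ref{sec:app}.

\subsection{Discussion and outlook}

\paragraph{Earlier work.}
For classical estimation, the close relation between mutual information,
metric entropy and minimax risk goes back to \cite{HO,YB}. For quantum states,
the bounds of \cite{BK,HW} use pairwise fidelities. Characterizations through
Fisher information were obtained in \cite{CGZ,KLJ}; they address the regime of
high precision, and \cite{CGZ} concerns measurements on few copies at a time.
Conditional mutual information and pretty good measurements have led to upper
bounds in terms of $|\cF|$ \cite{COPW,JHL,GPS}. Our learner, like the
sequential measurement in \cite{JHL}, measures fresh blocks while narrowing
down the candidates. Fat-shattering and joint measurability were studied in
\cite{MP} for the different task of selecting a good measurement. To our
knowledge, neither of the converses above was known.

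\paragraph{Constant success probability.}
Section~\ref{sec:overview} explains where the square root comes from. We know
no example that requires it.

\begin{openproblem}
Is $n^*(S)$ bounded by a polynomial in $\kappa(S)$ and $\log\log|S|$?
\end{openproblem}

\paragraph{Continuous families.}
Theorem~\ref{inf:1} counts all candidates, including those that $\cF$ cannot
distinguish. It is therefore most informative for separated sets.

\begin{openproblem}
Does Theorem~\ref{inf:1} remain true if $|S|$ is replaced by the covering
number of $S$ in $\|\cdot\|_\cF$?
\end{openproblem}

\section{Technical overview}\label{sec:overview}

\subsection{Classical $\to$ quantum: the missing posterior}

Suppose that a classical experiment satisfies $I(X;Y)\ge H(X)/\kappa$ for
every prior. The posterior after $n$ samples is again a prior. Hence
$H(X|Y^{n+1})\le(1-1/\kappa)H(X|Y^n)$, and $O(\kappa\log\log M)$ samples
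identify $X$.

For quantum copies this argument breaks in both of its possible forms. If we
keep the first $n$ copies, we have no posterior to which the hypothesis
applies. If we measure them, we may obtain far less than their Holevo
information \cite{DHL}. One could therefore imagine that each copy holds a
large amount of information, that all copies hold essentially the same
information, and that no measurement can extract it. We have to exclude this.

\subsection{Proof overview}

We express the information in a block of copies by a \emph{test}. This is a
family of effects $T_x$, one for each candidate $x\in R$, such that $T_x$
accepts the $x$th state and $\sum_xT_x\le|R|e^{-q}\one$. Informally, the block
holds $q$ nats. Semidefinite duality turns a bound on the information
dimension into a test on one copy.

A test is not a measurement, since its effects need not sum to at most
$\one$. Lemma~\ref{lem:key} supplies the missing step. We append blocks one at
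a time and split the state along the spectrum of a sum of candidate
operators. On the low part of the spectrum, the test has improved by a factor
$K$. On the high part, we can invert the sum and expand the state in the
outcomes of a measurement, with squared coefficients of total size about $K$.
Each coefficient contains an overlap on the last block as a tensor factor.
This factor is tiny for most pairs of candidates. Every outcome therefore
comes with a list of about $K|R|e^{-q}$ candidates, and the list contains the
true one with probability about $1/K$.

We take $\log K$ to be a small multiple of $q$. While the tests keep
improving, we feed them back into the lemma. They cannot improve forever, so
eventually we obtain a shorter list and start again on it. Both the number of
copies and the logarithm of the inverse success probability can be charged to
the decrease in $\log|R|$. This proves Theorem~\ref{inf:1}. The alternative
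between growth and structure is modeled on arguments about sumsets in additive
combinatorics \cite{TV}.

For Theorem~\ref{inf:2}, we compose the expansions themselves instead of their
success probabilities. Using $n$ copies in a round makes $\log K$ about
$\log M/n$. Errors in later rounds are amplified by $K$, so suppressing them
takes about $\log K$ further copies. The two costs balance at
$n=\sqrt{\log M}$.

\section{Preliminaries and notation}

Hilbert spaces are finite-dimensional and logarithms are natural. We index
the states of a finite set $S$ as $\rho_x$, $x\in S$, and fix purifications
$\psi_x\in\cH\otimes\cH'$. All operators act on copies of $\cH$ only; the
purifications are used for bookkeeping. We write $\E_{x\in R}$ for the uniform
average, $X_+$ for the positive part of $X$, and
$\Fid(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. We have
\[
 \|\rho-\sigma\|_\cF\le\tfrac12\|\rho-\sigma\|_1\le\sqrt{1-\Fid(\rho,\sigma)^2},
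 \qquad
 \chi(R)=\min_\tau\E_{x\in R}D(\rho_x\|\tau).
\]
We use the following known facts.

\begin{enumerate}
\item[(F1)] States $\sigma_i$ with prior $p_i$ can be discriminated with error
at most $\sum_{i\ne j}\sqrt{p_ip_j}\,\Fid(\sigma_i,\sigma_j)$ \cite{BK}.
\item[(F2)] By the minimax theorem, a success probability that is achievable
for every prior on a finite set is achievable in the worst case \cite{HW}.
\item[(F3)] If a state satisfies $\rho\le\Sigma+\Delta$ with
$\Sigma,\Delta\ge0$ and $\tr\Delta<1$, then some state
$\rho'\le\Sigma/(1-\tr\Delta)$ has $\Fid(\rho,\rho')\ge1-\tr\Delta$
\cite{DR}, \cite[Lemma~C.5]{BP}.
\item[(F4)] For states $\rho,\tau$, the integral formula of \cite{Fre,HT} reads
\[
 D(\rho\|\tau)=\int_1^\infty\Big(\frac{\tr(\rho-t\tau)_+}{t}
 +\frac{\tr(\tau-t\rho)_+}{t^2}\Big)\,dt .
\]
\end{enumerate}
For operators $A_o$ and vectors $u_o,\psi$, the Cauchy--Schwarz inequality
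gives
\begin{equation}\label{eq:cs}
 \Big|\Big\langle\psi,\sum_oA_o^\dagger u_o\Big\rangle\Big|^2
 \le\Big(\sum_o\|A_o\psi\|^2\Big)\Big(\sum_o\|u_o\|^2\Big).
\end{equation}
In particular, $\|\sum_oA_o^\dagger u_o\|^2\le\sum_o\|u_o\|^2$ whenever
$\sum_oA_o^\dagger A_o\le\one$.

\section{Framework and main results}

\subsection{Statements, tests and list decoders}

\begin{theorem}[Characterization by single-copy information]\label{thm:main}
For all $\eta,\nu\in(0,1)$ there is a constant $C_{\eta,\nu}$ such that, for
every class $\cF$ of effects and every $\eps\in(0,1)$,
\[
 (1-\eta)\idim_{2\eps}(\cF)\le N_{\eps,\eta}(\cF)\le
 C_{\eta,\nu}\Big(\frac{\idim_{\eps/2}(\cF)}{\eps^2}\Big)^{1+\nu}.
\]
\end{theorem}

\begin{theorem}[Converse to the Holevo--Fano bound]\label{thm:constant}
There is a constant $C$ such that every set $S$ of $M\ge2$ distinct states
satisfies
\[
 \frac{\kappa}{13}\le n^*(S)\le C\kappa^3\lambda^4\sqrt{\log M},
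 \qquad \kappa=\kappa(S),\quad\lambda=\log\big(\kappa(3+\log M)\big).
\]
\end{theorem}

\begin{definition}
An \emph{$(m,\Lambda,\gamma)$-test} on $R\subseteq S$ is a family of effects
$(T_x)_{x\in R}$ on $\cH^{\otimes m}$ with
\[
 \sum_{x\in R}T_x\le\Lambda\one,\qquad
 \tr[T_x\rho_x^{\otimes m}]\ge\gamma\quad(x\in R).
\]
It is \emph{projective} if all $T_x$ are projectors. A \emph{list decoder} for
$R$ is a measurement whose outcomes are subsets of $S$. It has success
probability $p$ if, for every $x\in R$, the outcome on copies of $\rho_x$
contains $x$ with probability at least $p$.
\end{definition}

\begin{lemma}[Sharpening]\label{lem:sharp}
An $(m,\Lambda,\gamma)$-test on $R$ yields, for every integer $b\ge1$, a
projective $(bm,\,2b\Lambda/\gamma,\,1-(1-\gamma/2)^b)$-test on $R$.
\end{lemma}
\begin{proof}
The spectral projector $P_x$ of $T_x$ for $[\gamma/2,1]$ satisfies
$T_x-\frac\gamma2\one\le P_x\le\frac2\gamma T_x$. So it accepts
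$\rho_x^{\otimes m}$ with probability at least $\gamma/2$. Take
$\one-(\one-P_x)^{\otimes b}$, which is at most the sum of the $b$ copies of
$P_x$.
\end{proof}

\subsection{From single-copy information to tests}

\begin{lemma}\label{lem:dual}
Let $R\ne\emptyset$, $r\ge1$ and $\gamma\in(0,1/2)$. Either a subset of at
least $\gamma|R|$ elements of $R$ has a $(1,|R|/r,\gamma)$-test, or there is
$\Sigma\ge0$ with
\begin{equation}\label{eq:dual}
 \tr\Sigma\le2\gamma r,\qquad \E_{x\in R}\tr(\rho_x-\Sigma)_+\le2\gamma .
\end{equation}
\end{lemma}
\begin{proof}
The program below is strictly feasible, so semidefinite duality gives
\[
 \max\big\{\E_x\tr[T_x\rho_x]:0\le T_x\le\one,\ \E_xT_x\le\one/r\big\}
 =\min_{\Sigma\ge0}\big\{\tr\Sigma/r+\E_x\tr(\rho_x-\Sigma)_+\big\}.
\]
If the value is at most $2\gamma$, we get \eqref{eq:dual}. Otherwise at least
a $\gamma$ fraction of the $x$ satisfy $\tr[T_x\rho_x]\ge\gamma$.
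\end{proof}

\begin{lemma}[Tests from the information dimension]\label{lem:idim}
Let $d=\idim_{\eps/2}(\cF)>0$, $\gamma=\eps^2/128$ and $Q\ge4$. For every
nonempty finite $R$, either some $\eps$-ball contains at least $|R|/Q$
elements of $R$, or a subset of at least $\gamma|R|$ elements has a
$(1,|R|Q^{-1/(2d)},\gamma)$-test.
\end{lemma}
\begin{proof}
Suppose neither holds. Then \eqref{eq:dual} holds with $r=Q^{1/(2d)}$, so at
least half of the $x$ satisfy $\tr(\rho_x-\Sigma)_+\le4\gamma$. Take a maximal
$\eps$-separated subset of this half. Its $\eps$-balls cover the half, so it
has more than $Q/2\ge\sqrt Q$ elements.

By (F3), each of these states is within trace distance
$\sqrt{8\gamma}=\eps/4$ of a state dominated by $\Sigma/(1-4\gamma)$. The new
states form an $(\eps/2)$-separated set $S'$ with $I_{\max}(S')<\log r$. Hence
$\frac12\log Q<\log|S'|<d\log r=\frac12\log Q$, a contradiction.
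\end{proof}

\begin{lemma}[Tests from the Holevo information]\label{lem:holevo}
Let $\kappa\ge\kappa(S)$ and $\gamma=1/(8\kappa)$. Every nonempty
$R\subseteq S$ has a subset of at least $\gamma|R|$ elements with a
$(1,e^4|R|^{1-1/(2\kappa)},\gamma)$-test.
\end{lemma}
\begin{proof}
Put $r=|R|^{1/(2\kappa)}$. If $\log|R|\le8\kappa$, then $r\le e^4$ and we take
$T_x=\one$. Otherwise it suffices to exclude \eqref{eq:dual}. Given such a
$\Sigma$, let $\tau$ be the normalization of $\Sigma/r+\E_x\rho_x$, an operator
of trace at most $2$. Then $t\tau\ge\Sigma$ for $t\ge2r$, and
$t\tau\ge\rho_x$ for $t\ge2|R|$. By (F4),
\[
 \chi(R)\le\E_xD(\rho_x\|\tau)\le\log(2r)+2\gamma\log|R|+1
 \le\frac{3\log|R|}{4\kappa}+2<\frac{\log|R|}{\kappa}.
\]
This contradicts \eqref{eq:kappa}.
\end{proof}

\subsection{From tests to lists}

The next lemma takes the place of conditioning.

\begin{lemma}[Decomposition of tensor powers]\label{lem:key}
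Let $(T_x)_{x\in R}$ be projectors on a space $\mathcal K$ with
$\sum_xT_x\le\Lambda\one$. Let $\xi_x\in\mathcal K\otimes\mathcal K'$ be unit
vectors with $T_x\xi_x=\xi_x$. Fix an integer $n\ge1$ and reals $K\ge1$,
$\delta\in(0,1)$. Then there are
\begin{itemize}
\item a set $R'\subseteq R$ with $|R'|\ge|R|/2$,
\item contractions $Z_x$ on $\mathcal K^{\otimes(n+1)}$ with
$\sum_{x\in R'}Z_xZ_x^\dagger\le\Lambda K^{-n}\one$,
\item operators $A_o$ on $\mathcal K^{\otimes(n+1)}$ with
$\sum_oA_o^\dagger A_o\le\one$, and lists $L_o\subseteq R$ with
$|L_o|\le2n^2K\Lambda/\delta^2$,
\end{itemize}
such that every $x\in R'$ has a decomposition
\begin{equation}\label{eq:key}
 \xi_x^{\otimes(n+1)}=Z_x\xi_x^{\otimes(n+1)}
 +\sum_{o:\,x\in L_o}A_o^\dagger u_{x,o}+e_x,
 \qquad \sum_o\|u_{x,o}\|^2\le n^2K,\quad\|e_x\|\le\delta .
\end{equation}
\end{lemma}

\begin{proof}
\emph{The lists.} Put $\mu^2=\delta^2/(n^2K)$ and
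$L_y=\{x\in R:\|T_y\xi_x\|>\mu\}$. Since $\sum_y\|T_y\xi_x\|^2\le\Lambda$, each
$x$ lies in at most $\Lambda/\mu^2$ of these sets. Hence
$R'=\{y:|L_y|\le2\Lambda/\mu^2\}$ contains at least half of $R$. From now on,
$x$ and $y$ range over $R'$.

\emph{The spectral splitting.} Let $\Lambda_j=\Lambda K^{-j}$ and
$Z_x^{(0)}=T_x$. For $j=1,\dots,n$, define on $\mathcal K^{\otimes(j+1)}$
\[
 B_x^{(j)}=Z_x^{(j-1)}\otimes T_x,\qquad
 G_j=\sum_yB_y^{(j)}B_y^{(j)\dagger},\qquad
 Z_x^{(j)}=(\one-P_j)B_x^{(j)},
\]
where $P_j$ is the spectral projector of $G_j$ for $(\Lambda_j,\infty)$. All
$Z_x^{(j)}$ are contractions, and
\begin{equation}\label{eq:flat}
 \sum_yZ_y^{(j)}Z_y^{(j)\dagger}\le\Lambda_j\one\qquad(0\le j\le n),
\end{equation}
because for $j\ge1$ the left side equals $(\one-P_j)G_j$. Set
$Z_x=Z_x^{(n)}$ and $\zeta_x^{(j)}=Z_x^{(j)}\xi_x^{\otimes(j+1)}$. Then
$\zeta_x^{(0)}=\xi_x$ and
$\zeta_x^{(j)}=(\one-P_j)(\zeta_x^{(j-1)}\otimes\xi_x)$. Telescoping gives
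\begin{equation}\label{eq:tele}
 \xi_x^{\otimes(n+1)}=\zeta_x^{(n)}
 +\sum_{j=1}^nP_j\big(\zeta_x^{(j-1)}\otimes\xi_x\big)\otimes\xi_x^{\otimes(n-j)} .
\end{equation}

\emph{The measurement.} For an outcome $o=(j,y)$, put $L_o=L_y$ and
\begin{align*}
 A_o^\dagger&=\sqrt{\Lambda_j/n}\;\big(P_jG_j^{-1}B_y^{(j)}\big)\otimes\one,\\
 u_{x,o}&=\sqrt{n/\Lambda_j}\;
 \big(Z_y^{(j-1)\dagger}\zeta_x^{(j-1)}\big)\otimes(T_y\xi_x)\otimes\xi_x^{\otimes(n-j)},
\end{align*}
with the inverse taken on the support. For each $j$,
\[
 \sum_yA_{(j,y)}^\dagger A_{(j,y)}=\frac{\Lambda_j}{n}P_jG_j^{-1}\otimes\one\le\frac\one n .
\]
Moreover $\sum_yP_jG_j^{-1}B_y^{(j)}B_y^{(j)\dagger}=P_j$, so the sum in
\eqref{eq:tele} equals $\sum_oA_o^\dagger u_{x,o}$.

By \eqref{eq:flat},
$\sum_y\|Z_y^{(j-1)\dagger}\zeta_x^{(j-1)}\|^2\le\Lambda_{j-1}=K\Lambda_j$.
Therefore $\sum_o\|u_{x,o}\|^2\le n^2K$. If $x\notin L_o$, the factor
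$T_y\xi_x$ has norm at most $\mu$. These outcomes thus contribute at most
$\mu^2n^2K=\delta^2$ to the sum of squares. Let $e_x$ be the sum of their
terms $A_o^\dagger u_{x,o}$. By \eqref{eq:cs}, $\|e_x\|\le\delta$.
\end{proof}

\begin{corollary}[Growth or decoding]\label{cor:dich}
Suppose that $R$ has an $(m,\Lambda,\gamma)$-test. Fix an integer $n\ge1$ and
$K\ge1$. Put $b=\lceil(2/\gamma)\log(200n)\rceil$,
$\Lambda'=2b\Lambda/\gamma$ and $m'=(n+1)bm$. Then some subset of at least
$|R|/4$ elements has either
\begin{enumerate}
\item[(i)] an $(m',\Lambda'K^{-n},1/9)$-test, or
\item[(ii)] a list decoder on $m'$ copies, with lists of size at most
$32n^2K\Lambda'$ and success probability $1/(9n^2K)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Lemma~\ref{lem:sharp} gives a projective $(bm,\Lambda',1-\frac1{200n})$-test
$(T_x)$. Let $\xi_x$ be the normalization of $T_x\psi_x^{\otimes bm}$, and apply
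Lemma~\ref{lem:key} with $\delta=1/4$. The vector $\Psi_x=\psi_x^{\otimes m'}$
has overlap at least $0.99$ with $\xi_x^{\otimes(n+1)}$. So for each $x\in R'$,
one of the first two terms on the right of \eqref{eq:key} has overlap of
modulus at least $1/3$ with $\Psi_x$.

In the first case $\langle\Psi_x,Z_xZ_x^\dagger\Psi_x\rangle\ge1/9$. In the
second, \eqref{eq:cs} gives $\sum_{o:\,x\in L_o}\|A_o\Psi_x\|^2\ge1/(9n^2K)$.
One case holds for at least half of $R'$. Accordingly, use the effects
$Z_xZ_x^\dagger$, or the measurement $(A_o^\dagger A_o)$ completed by an outcome
with the empty list.
\end{proof}

\subsection{Proof of the characterization}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound.} On a $2\eps$-separated set $S$, an $\eps$-accurate estimate
identifies the state. If $\rho_x\le\Sigma$ for all $x$, every POVM $(E_x)$ on
$n$ copies satisfies
\begin{equation}\label{eq:lower}
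 \sum_x\tr[E_x\rho_x^{\otimes n}]\le(\tr\Sigma)^n .
\end{equation}
Success probability $|S|^{-\eta}$ therefore requires
$nI_{\max}(S)\ge(1-\eta)\log|S|$.

\emph{Parameters for the upper bound.} Let $d=\idim_{\eps/2}(\cF)$. If $d=0$,
no copies are needed. Otherwise fix $S$ with $M=|S|\ge2$, write $H=\log M$,
and set
\[
 \gamma=\frac{\eps^2}{128},\quad k=\frac{8d}{\eta},\quad\theta=\frac\eta{16},
 \quad t=\Big\lceil\frac2\nu\Big\rceil,\quad
 n=\Big\lceil\frac{(2k)^{1/t}}{\theta}\Big\rceil,\quad
 Q=M^{\eta/4},\quad q_i=\frac Hk(n\theta)^i .
\]
Thus $Q^{1/(2d)}=e^{q_0}$, the $q_i$ increase, and $q_t\ge2H$. Also set
\begin{gather*}
 b_0=\lceil(2/\gamma)\log(200n)\rceil,\qquad b_1=\lceil18\log(200n)\rceil,\qquad
 J=4^t(H+1)/\gamma,\\
 w=\log\max\{64n^2b_0/\gamma,\ 18n^2J\}.
\end{gather*}
In this proof, constants may depend on $\eta$ and $\nu$. We have
$w=O(\log(k/\gamma)+\log(H+1))$. Hence there is $C_1$ such that
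$H\ge C_1k\log(k/\gamma)$ implies
\begin{equation}\label{eq:large}
 w\le\theta q_0,\qquad Q\ge4,\qquad e^{-H}<1/9 .
\end{equation}
For smaller $H$, Lemma~\ref{lem:small} gives a learner with
$O(k\log(k/\gamma)/\eps^2)$ copies, which is within the claimed bound. So
assume \eqref{eq:large}.

\emph{Step 1: finding a list decoder.} Let $R_1\subseteq R\subseteq S$, where
$R_1$ is nonempty and has a $(1,|R|e^{-q_0},\gamma)$-test. Apply
Corollary~\ref{cor:dich} repeatedly. At level $i$ the current test has bound
$|R|e^{-q_i}$, and we choose $K=e^{\theta q_i}$. In case (i) the new bound is
at most
\[
 |R|e^{-q_i+w-n\theta q_i}\le|R|e^{-q_{i+1}},
\]
and we pass to level $i+1$, with acceptance probability $1/9$.

Level $t$ cannot be reached. Indeed, a test on a nonempty set with acceptance
probability $1/9$ has bound at least $1/9$, whereas $|R|e^{-q_t}\le e^{-H}$. So
case (ii) occurs at some level $i<t$. With $q=q_i$, we obtain a subset of at
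least $4^{-t}|R_1|$ elements and a list decoder for it with
\begin{equation}\label{eq:piece}
 \text{list size}\le|R|e^{-q+\theta q+w}\le|R|e^{-q/2},\qquad
 \text{success probability}\ge\frac{e^{-\theta q}}{9n^2}.
\end{equation}
It uses $(n+1)^{i+1}b_0b_1^i\le aq$ copies, where
$a=2nb_0(2b_1/\theta)^t/q_0$.

\emph{Step 2: partitioning the candidates.} Given a nonempty $R\subseteq S$,
remove pieces from it as follows until nothing is left. Apply
Lemma~\ref{lem:idim} to the remaining set $R_0$. If an $\eps$-ball contains at
least $|R_0|/Q$ of its elements, remove these as a \emph{ball piece}.
Otherwise, Step~1 gives at least $\gamma4^{-t}|R_0|$ elements with a decoder
satisfying \eqref{eq:piece}; remove these as a \emph{decoder piece}. There are
at most $Q(H+1)$ ball pieces and at most $J$ decoder pieces.

\emph{Step 3: the learner.} The learner for $R$ tosses a fair coin. On heads,
it outputs the center of a uniformly chosen ball piece. On tails, it runs the
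decoder of a uniformly chosen decoder piece. It then calls the learner for the
resulting list on fresh copies. If there is no piece of the required kind, or
the list is empty, it outputs an arbitrary state.

We claim that this uses at most $2a\log|R|$ copies and succeeds on every
$x\in R$ with probability at least
\begin{equation}\label{eq:claim}
 \frac{|R|^{-4\theta}}{2Q(H+1)} .
\end{equation}
We use induction on $|R|$. Every decoder has a nonempty list, so its parameter
satisfies $q/2\le\log|R|$. A branch through it therefore uses at most
$aq+2a(\log|R|-q/2)=2a\log|R|$ copies.

If $x$ lies in a ball piece, \eqref{eq:claim} is immediate. If $x$ lies in a
decoder piece, the success probability is at least
\[
 \frac1{2J}\cdot\frac{e^{-\theta q}}{9n^2}\cdot
 \frac{(|R|e^{-q/2})^{-4\theta}}{2Q(H+1)}
 \ge e^{\theta q-w}\,\frac{|R|^{-4\theta}}{2Q(H+1)} .
\]
Since $w\le\theta q$, the claim follows.

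Finally take $R=S$. As $2(H+1)\le e^w\le M^\theta$, the success probability is
at least $M^{-5\theta-\eta/4}\ge M^{-\eta}$. The number of copies is at most
\[
 2aH=4knb_0(2b_1/\theta)^t
 =O\big(\gamma^{-1}k^{1+1/t}\log^{t+1}k\big)=O\big(d^{1+\nu}/\eps^2\big).
 \qedhere
\]
\end{proof}

\subsection{Constant success probability}

\begin{definition}
A \emph{$(V,\delta,\ell)$-expansion} of $R$ on $m$ copies consists of
operators $A_o$ on $\cH^{\otimes m}$ with $\sum_oA_o^\dagger A_o\le\one$ and
lists $L_o\subseteq S$ of size at most $\ell$, such that every $x\in R$ has
vectors $u_{x,o}$ with
\[
 \sum_{o:\,x\in L_o}\|u_{x,o}\|^2\le V,\qquad
 \Big\|\psi_x^{\otimes m}-\sum_{o:\,x\in L_o}A_o^\dagger u_{x,o}\Big\|\le\delta .
\]
\end{definition}

\begin{lemma}\label{lem:exp}
Expansions have the following properties.
\begin{enumerate}
\item[(a)] If $J$ sets each have a $(V,\delta,\ell)$-expansion on $m$ copies,
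their union has a $(JV,\delta,\ell)$-expansion on $m$ copies.
\item[(b)] Suppose $R$ has a $(V,\delta,\ell)$-expansion on $m$ copies, and
each of its lists has a $(V',\delta',\ell')$-expansion on $m'$ copies. Then
$R$ has a $(VV',\delta+\sqrt V\delta',\ell')$-expansion on $m+m'$ copies.
\item[(c)] A $(V,\delta,\ell)$-expansion on $m$ copies yields a projective
$(m,\ell V/\delta^2,1-4\delta^2)$-test.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), divide all operators by $\sqrt J$. For each $x$, multiply the vectors
from one set containing it by $\sqrt J$, and set the others to zero.

For (b), let $(A^o_{o'})$ be the operators for $L_o$. Use
$A_o\otimes A^o_{o'}$, the lists of the second expansions, and the tensor
products of the vectors. The additional error is
$\sum_oA_o^\dagger u_{x,o}\otimes e_{x,o}$ with $\|e_{x,o}\|\le\delta'$. By
\eqref{eq:cs}, its norm is at most $\sqrt V\delta'$.

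For (c), let $E_x=\sum_{o:\,x\in L_o}A_o^\dagger A_o$, so that
$\sum_xE_x\le\ell\one$. Let $T_x\le VE_x/\delta^2$ be the spectral projector of
$E_x$ for $[\delta^2/V,\infty)$. Applying \eqref{eq:cs} to unit vectors in the
kernel of $T_x$ gives $\|(\one-T_x)\sum_oA_o^\dagger u_{x,o}\|\le\delta$. Hence
$\|(\one-T_x)\psi_x^{\otimes m}\|\le2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Write $H=\log M$, and let $h$ be the binary entropy.

\emph{Lower bound.} By the Holevo bound, subadditivity and Fano's inequality,
identification on $R$ with $n$ copies requires
$n\chi(R)\ge\log|R|-h(1/3)-\frac13\log(|R|-1)\ge\frac1{13}\log|R|$.

\emph{Pairwise fidelities.} Let $f$ be the largest fidelity between distinct
states of $S$. Passing to Uhlmann purifications of this pair gives
$(\log2)/\kappa\le h((1-f)/2)$. Therefore
\begin{equation}\label{eq:gap}
 1/(1-f)=O(\kappa\lambda).
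\end{equation}
By (F1) and (F2), $O(\kappa\lambda H)$ copies always suffice. This proves the
theorem if $H\le\kappa^2$, so assume $H>\kappa^2$.

For a sufficiently large absolute constant $C_0$, set
\begin{gather*}
 \gamma=\frac1{8\kappa},\qquad t=\lceil2\kappa\log(H+1)\rceil,\qquad
 n=\lceil\sqrt H\rceil+8t,\qquad c=C_0n\lambda,\\
 \delta=e^{-tc},\qquad m=\Big\lceil\frac{16}\gamma(n+2tc)\Big\rceil,\qquad
 B=m^{n+1}.
\end{gather*}

\emph{Step 1: one round.} We show that every $R\subseteq S$ has an expansion
on $m$ copies with parameters
\begin{equation}\label{eq:round}
 \big(e^c,\ 3\delta,\ e^{4tc}|R|^{1-1/(2\kappa)}\big).
\end{equation}
Let $R_0\subseteq R$ be nonempty. By Lemmas~\ref{lem:holevo}
and~\ref{lem:sharp}, at least a $\gamma$ fraction of $R_0$ has a projective
$(1,\Lambda,\gamma/2)$-test $(T_x)$, where
$\Lambda=2e^4|R|^{1-1/(2\kappa)}/\gamma$. Let $\xi_x$ be the normalization of
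$T_x\psi_x$.

Expand each factor of $\psi_x^{\otimes m}$ as $T_x\psi_x+(\one-T_x)\psi_x$.
Group the resulting orthogonal terms by the set $I$ of the first $n+1$
positions at which $T_x$ occurs. This gives
\[
 \psi_x^{\otimes m}=\sum_{|I|=n+1}\xi_x^{\otimes I}\otimes\phi_{x,I}+r_x,
 \qquad\sum_I\|\phi_{x,I}\|^2\le1 .
\]
Here $r_x$ collects the terms with at most $n$ occurrences. The Chernoff bound
gives $\|r_x\|^2\le e^{-m\gamma/16}\le\delta^2$. There are at most $B$ sets
$I$.

Apply Lemma~\ref{lem:key} with error $\delta_1=\delta/\sqrt B$ and
$K=(\Lambda/\delta_1^2)^{1/n}$. Then $\|Z_x\|\le\delta_1$, so the first term of
\eqref{eq:key} can be counted as an error too. Place the operators
$A_o/\sqrt B$ on each set of positions $I$, with vectors
$\sqrt B\,u_{x,o}\otimes\phi_{x,I}$. The total error is at most
$\delta+2\delta_1\sum_I\|\phi_{x,I}\|\le3\delta$. We have obtained an
expansion of at least a $\gamma/2$ fraction of $R_0$, with parameters
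$(Bn^2K,\,3\delta,\,2Bn^2K\Lambda/\delta^2)$.

Repeating this exhausts $R$ in at most $J=2(H+1)/\gamma$ steps. Now
$\log m=O(\lambda+\log C_0)$, and $H/n\le n$ and $2tc/n\le c/4$. Hence
\[
 \log(JBn^2K)\le c/4+O\big(n(\lambda+\log C_0)\big)\le c
\]
for large $C_0$. The lists have size at most
$e^{2c}\delta^{-2}|R|^{1-1/(2\kappa)}$. Lemma~\ref{lem:exp}(a) gives
\eqref{eq:round}.

\emph{Step 2: composing the rounds.} Starting from $S$, compose $t$ rounds by
Lemma~\ref{lem:exp}(b). The resulting expansion uses $tm$ copies. It has
$V=e^{tc}$ and error at most $3t\delta e^{tc/2}\le1/100$. Its list size
satisfies
\[
 \log\ell\le H\big(1-\tfrac1{2\kappa}\big)^t+8\kappa tc\le1+8\kappa tc .
\]
Lemma~\ref{lem:exp}(c), with error parameter $1/100$, gives a projective
$(tm,\Lambda_*,1-50^{-2})$-test $(T_x)_{x\in S}$ with
$\log\Lambda_*=O(\kappa tc)$.

\emph{Step 3: the measurement.} Let $\omega_x$ be the normalization of
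$T_x\rho_x^{\otimes tm}T_x$. It is within trace distance $1/50$ of
$\rho_x^{\otimes tm}$. Since $\omega_y$ is supported in the range of $T_y$,
monotonicity of the fidelity gives
$\Fid(\omega_x,\omega_y)^2\le\tr[T_y\omega_x]$. Thus the states
$\sigma_x=\omega_x^{\otimes2}\otimes\rho_x^{\otimes j}$ satisfy
\[
 \sum_{y\ne x}\Fid(\sigma_x,\sigma_y)\le\Lambda_*f^j\qquad(x\in S).
\]
By \eqref{eq:gap}, this is at most $1/4$ for some $j=O(\kappa^2\lambda tc)$.
Using $\sqrt{p_xp_y}\le(p_x+p_y)/2$ in (F1), and then (F2), we obtain a
measurement that identifies every $\sigma_x$ with error at most $1/4$. On
$\rho_x^{\otimes(2tm+j)}$ its error is at most $1/4+2/50<1/3$.

Finally, $t=O(\kappa\lambda)$ and $n=O(\lambda\sqrt H)$. Therefore
$2tm+j=O(\kappa^3\lambda^2c)=O(\kappa^3\lambda^4\sqrt H)$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Finite classes of observables}

\begin{corollary}
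Every finite class satisfies $\idim_\eps(\cF)\le16\eps^{-2}\log(2|\cF|+1)$.
Consequently,
\[
 N_{\eps,\eta}(\cF)=O_{\eta,\nu}\Big(\big(\eps^{-4}\log(2|\cF|+1)\big)^{1+\nu}\Big).
\]
\end{corollary}
\begin{proof}
We use the multiplicative weights argument familiar from online learning of
states \cite{ACH}. Let $S$ be $\eps$-separated, and let $\Sigma$ attain
$I=I_{\max}(S)$. Compress all effects to the support of $\Sigma$. For
$\rho\in S$, start with $\sigma=\Sigma/\tr\Sigma$, so that
$D(\rho\|\sigma)\le I$.

While some $E\in\cF$ and some sign satisfy $\pm\tr[E(\rho-\sigma)]>\eps/2$,
replace $\sigma$ by the normalization of $\exp(\log\sigma\pm\eps E/4)$. By the
Golden--Thompson inequality and $e^z\le1+z+z^2$ for $|z|\le1$, each update
lowers $D(\rho\|\sigma)$ by at least $\eps^2/16$. So there are at most
$16I/\eps^2$ updates. Distinct states of $S$ end at distinct $\sigma$. Hence
$|S|\le(2|\cF|+1)^{16I/\eps^2}$.
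\end{proof}

\subsection{Comparison with classical dimensions}

By \eqref{eq:lower}, shadow tomography with accuracy $\eps$ and success
probability $2/3$ needs at least $\frac25\idim_{2\eps}(\cF)$ copies.

Let $\cF$ be a Boolean class of VC dimension $v\ge2$, viewed as diagonal
projectors. Classical uniform convergence and the preceding bound give
$\idim_\eps(\cF)=O(v/\eps^2)$. Conversely, take $e^{\Omega(v)}$ subsets of size
$\lfloor v/2\rfloor$ of a shattered set, with pairwise symmetric differences
$\Omega(v)$. The uniform distributions on them are separated by an absolute
constant and have $I_{\max}\le\log3$. Thus $\idim_\eps(\cF)=\Theta_\eps(v)$
for all sufficiently small $\eps$.

Now let $\cF$ consist of the rank-one projectors on $\mathbb C^p$. As functions
of the state, they are linear functionals of Hilbert--Schmidt norm one, so
their fat-shattering dimension is $O(\eps^{-2})$. However, there are
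$e^{\Omega(p)}$ pure states with pairwise squared overlaps below $1/2$, and all
are dominated by $\one$. Hence $\idim_{1/2}(\cF)=\Omega(p/\log p)$.

\subsection{A limit of single-copy characterizations}

\begin{proposition}\label{prop:gap}
There are classes $\cF_1,\cF_2,\dots$ such that
$\sup_m\idim_\eps(\cF_m)<\infty$ for every $\eps\in(0,1)$, while shadow
tomography of $\cF_m$ with accuracy $1/4$ and success probability $2/3$ needs
at least $m$ copies. There are also arbitrarily large sets $S$ with
$\kappa(S)\le2$ and $n^*(S)=\Omega(\log\log|S|)$.
\end{proposition}
\begin{proof}
Fix qubit vectors $v_0,v_1$ with overlap $1/2$, and let
$\varphi_x=\bigotimes_{i=1}^kv_{x_i}$ for $x\in\{0,1\}^k$. Unambiguous
discrimination reveals each coordinate independently with probability $1/2$.
By Shearer's inequality, this yields at least half the entropy of any prior.
So this ensemble has $\kappa\le2$.

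The optimal guessing probability is multiplicative over independent
coordinates \cite{KRS}. With $j$ copies and the uniform prior it equals
\begin{equation}\label{eq:coupon}
 \Big(\frac{1+\sqrt{1-4^{-j}}}2\Big)^k\le\exp(-k4^{-j-1}).
\end{equation}
This proves the second assertion.

Let $\cF_m$ consist of the projectors $E_x$ onto $\varphi_x^{\otimes m}$, with
$k=4^{m^2}$. The states $\varphi_x^{\otimes m}$ have pairwise distances at
least $3/4$, so a $1/4$-accurate estimate identifies them. By
\eqref{eq:coupon}, fewer than $m$ copies succeed with probability at most
$1/e$.

It remains to bound the dimension. Let $S$ be $\eps$-separated for $\cF_m$,
with $|S|\ge2$, and let $\Sigma$ attain $I=I_{\max}(S)\ge\log(1+\eps)$. Let $R$
be the set of $x$ with $\tr[E_x\rho]>\eps$ for some $\rho\in S$. Any two
states of $S$ are separated by some $E_x$ with $x\in R$.

For $\rho\in S$, start with $X=0$. While some $x\in R$ has
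$\pm\tr[E_x(\rho-X)]>\eps/2$, add $\pm\eps E_x/2$ to $X$. Each step lowers
$\|\rho-X\|_2^2$ by at least $\eps^2/4$, and distinct states end at distinct
$X$. Hence
\begin{equation}\label{eq:count}
 \log|S|\le4\eps^{-2}\log(2|R|+1).
\end{equation}

Apply Lemmas~\ref{lem:holevo} and~\ref{lem:sharp} to $(\varphi_x)_{x\in R}$
with $\kappa=2$. Choose $b=b(\eps)$ so that the rejection probability is at
most $\eps/4$. For $m\ge b$, this gives projectors $T_x$ for at least $|R|/16$
indices, with $\sum_xT_x\le32be^4|R|^{3/4}\one$ and
$\|(\one-T_x)\varphi_x^{\otimes m}\|\le\sqrt\eps/2$. Every state satisfies
$\sqrt{\tr[E_x\rho]}\le\sqrt{\tr[T_x\rho]}+\sqrt\eps/2$, so
$\tr[T_x\Sigma]\ge\eps/4$ for these indices. Summing,
\[
 \eps|R|/64\le32be^4|R|^{3/4}e^I .
\]
Thus $\log|R|\le4I+O_\eps(1)$. For the finitely many $m<b$ this holds
trivially. By \eqref{eq:count}, $\log|S|/I=O_\eps(1)$.
\end{proof}

\appendix
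\section{Auxiliary results and proofs}

The following lemma handles small candidate sets in Theorem~\ref{thm:main}.
It combines (F1) with the ball-growing argument of \cite{AP}.

\begin{lemma}\label{lem:small}
For every class $\cF$ and every set $S$ of $M\ge2$ states,
$O(\eps^{-2}\eta^{-2}\log(M/\eta))$ copies give an $\eps$-accurate estimate
with worst-case probability at least $M^{-\eta}$.
\end{lemma}
\begin{proof}
By (F2), we may fix a prior $\pi$. Put $s=\lceil2/\eta\rceil$ and
$\eps'=\eps/s$. Choose a remaining state of largest prior mass, and let $B_j$
be the set of remaining states within distance $j\eps'$ of it. Since
$\pi(B_s)\le M\pi(B_0)$, some $j<s$ satisfies
$\pi(B_{j+1})\le M^{1/s}\pi(B_j)$. Declare $B_j$ a cluster, delete $B_{j+1}$,
and repeat while positive mass remains.

The clusters have radius at most $\eps$ and total mass at least
$M^{-\eta/2}$. States in different clusters have distance greater than
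$\eps'$. Condition $\pi$ on the union of the clusters, and apply (F1) to the
average $n$-copy states of the clusters. The fidelity of positive operators is
subadditive in each argument, so the error is at most
$M(1-\eps'^2)^{n/2}$. This is at most $\eta/4$ for $n$ as in the statement.
Outputting the center of the identified cluster succeeds with probability at
least $M^{-\eta/2}(1-\eta/4)\ge M^{-\eta}$.
\end{proof}

\end{document}
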